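# Exact Identification and Uniform Post-Selection Inference for Sequential Outcomes with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two outcomes are measured in sequence, response at the second wave may depend on the second outcome, on the first outcome, and on response at the first wave. Wang, Liu and Luo (2026) give sufficient identification conditions for two models that each omit one of the last two dependencies, and choose between them by a Vuong-type test. We show that neither dependency needs to be omitted. Under a checkable condition on the complete cases, we give conditions for nonparametric identification of the model containing all three. They are necessary and sufficient whenever the true second-wave response probabilities are bounded away from one. For Gaussian regression with a continuous covariate and an interaction, they reduce to a single dependence requirement, whatever the second-wave mechanism. We give criteria of the same exact kind for the two smaller models. Finally, we construct an interval whose coverage given the selection outcome is uniformly asymptotically exact, including where the candidate models overlap.

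## 1 Introduction

An outcome that influences its own chance of being recorded cannot be analyzed without restrictions on the response process. A common restriction is a shadow variable, which predicts the outcome but has no direct effect on response (D'Haultfœuille, 2010).

With two waves there is a further obstacle. Response at the second wave may depend both on the first outcome and on whether that outcome was recorded. This configuration is called a colluder (Bhattacharya et al., 2019). Self-censoring and colluders each rule out identification from the graph alone (Nabi et al., 2020; see also Karvanen, 2026), so a positive result must involve conditions on the distribution.

Li et al. (2023) obtain such a result for self-censoring without colluders, and Tikka and Karvanen (2024) for categorical colluders without self-censoring. Zuo et al. (2025) let later response depend on one of the earlier outcome, the earlier indicator and the later outcome at a time. Nguyen et al. (2024) allow richer mechanisms by using, for instance, a covariate excluded from both response indicators. Guo et al. (2023) identify a different graph with a colluder within exponential families.

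Our starting point is Wang, Liu and Luo (2026), henceforth WLL. Both of their outcomes may be self-censoring, and the covariates are excluded from the second indicator only. Their Theorems 1 and 2 give sufficient conditions for a model $M_1$ with the arrow $R_1\to R_2$ and a model $M_2$ with the arrow $Y_1\to R_2$. For the model $M_{1,2}$ with both arrows they give a counterexample, and they leave it outside the comparison.

WLL select between $M_1$ and $M_2$ by the two-stage test of Vuong (1989). Their Theorem 5 validates Wald inference when one model has a fixed likelihood advantage. Their appendix treats local advantages when the log-likelihood ratio has nondegenerate variance. These results are pointwise and concern a model-specific functional. Shi (2015) analyzed Vuong's statistics when the variance degenerates, and Liao and Shi (2020) gave uniform post-selection intervals for a different, one-step test.

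We make three contributions.

1. We characterize identification in $M_{1,2}$ (Theorem 1). The second outcome may be continuous, the first may have any finite number of levels, and no exceptional set of response mechanisms is removed.
2. We replace the sufficient conditions of WLL for $M_1$ and $M_2$ by strictly weaker conditions and prove their necessity (Theorems 2 and 3).
3. We give an interval with uniformly exact asymptotic coverage after the two-stage test (Theorem 4). Combined with Theorem 1, it covers the true functional even when both candidates are wrong.

Section 2 sets out the framework, and Section 3 contains the identification results. Sections 4 and 5 treat selection and subsequent inference, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Framework and Notation

Let $X$ be a fully observed covariate vector and let $Y_1\in\{0,\dots,K-1\}$ be the earlier outcome; WLL take $K=2$. The later outcome $Y_2$ has conditional densities with respect to a $\sigma$-finite measure $\nu$. The indicator $R_j$ equals one when $Y_j$ is recorded. We observe $n$ independent copies of $O=(X,R_1,R_1Y_1,R_2,R_2Y_2)$. Write $F$ for the law of $(X,Y_1,R_1,Y_2,R_2)$.

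**Assumption 1.** (i) $R_1\perp\!\!\!\perp Y_2\mid(X,Y_1)$. (ii) $R_2\perp\!\!\!\perp X\mid(Y_1,R_1,Y_2)$. (iii) Almost surely, $P(Y_1=a,R_1=r\mid X)>0$ for all $a,r$, and $P(R_2=1\mid Y_1,R_1,Y_2)>0$.

Such a law is specified by the distribution of $X$ and the functions
$$
\begin{aligned}
p_a(x)&=P(Y_1=a,R_1=1\mid x), & q_a(x)&=P(Y_1=a\mid x,R_1=0),\\
f_a(y\mid x)&=f(y\mid x,Y_1=a), & \pi_{ra}(y)&=P(R_2=1\mid R_1=r,Y_1=a,Y_2=y)\in(0,1].
\end{aligned}
$$
Knowing the observed-data law is equivalent to knowing the distribution of $X$, the $p_a$, and
$$
h_a(y\mid x)=\pi_{1a}(y)f_a(y\mid x),\qquad g(y\mid x)=\sum_a q_a(x)\pi_{0a}(y)f_a(y\mid x).\tag{1}
$$

A feature of $F$ is *identified in a model* if every law in that model with the same observed-data law shares the feature. Equality and linear independence of functions are understood up to null sets. Following D'Haultfœuille (2010), we call $f_a$ *B-complete* if every $\phi$ that is bounded below and satisfies $E\{\phi(Y_2)\mid X,Y_1=a\}=0$ vanishes almost surely given $Y_1=a$.

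Our necessity statements use the condition
$$
\pi_{ra}(y)\le1-\epsilon\quad\text{for all }r,a,y\text{ and some }\epsilon\in(0,1).\tag{2}
$$
It is imposed on the true law only and is never needed for sufficiency.

## 3 Identification under the Competing and Encompassing Models

We use the labels of WLL for the following nonparametric sets of laws.

- $M_{1,2}$ contains all laws satisfying Assumption 1.
- $M_1$ is the subset on which $\pi_{ra}=\pi_r$ does not depend on $a$.
- $M_2$ is the subset on which $\pi_{ra}$ does not depend on $r$.
- $M_\phi=M_1\cap M_2$.

### 3.1 Identification under Model $M_{1,2}$

In (1), the function $g$ is a mixture with unknown weights $q_a(x)$, and each component is distorted by its own unknown function $\pi_{0a}(y)$. If all $f_a$ coincide, this is essentially the partially identified mixture of Henry et al. (2014). The next assumption lets us separate the two sets of unknowns.

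**Assumption 2.** The $f_a$ are positive. For independent copies $X_1,\dots,X_{2K}$ of $X$, the functions
$$
y\mapsto\prod_{i=1}^{2K}f_{\sigma(i)}(y\mid X_i)
$$
are almost surely linearly independent as $\sigma$ ranges over the maps that take each value in $\{0,\dots,K-1\}$ exactly twice.

For binary $Y_1$ there are six such functions. The assumption does not involve either response mechanism. It can also be checked from the complete cases, because replacing $f_a$ by $h_a$ multiplies every product by the same positive factor $\prod_a\pi_{1a}(y)^2$.

Consider the following conditions.

- **(C1)** The functions $q_0,\dots,q_{K-1}$ are linearly independent.
- **(C2)** Each $f_a$ is B-complete.
- **(C3)** For almost every $y$, the $K$ functions $x\mapsto q_a(x)f_a(y\mid x)$ are linearly independent.

**Theorem 1.** *Let $F\in M_{1,2}$ satisfy Assumption 2. Every $\tilde F\in M_{1,2}$ with the same observed-data law has $\tilde q_a=s_aq_a$ for constants $s_a$. Moreover, in $M_{1,2}$:*

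*(a) the law of $(X,Y_1)$ is identified if (C1) holds;*

*(b) the law of $(X,Y_1,Y_2)$ is identified if (C1) and (C2) hold;*

*(c) $F$ is identified if (C1), (C2) and (C3) hold.*

*If $F$ satisfies (2), the conditions in each of (a)–(c) are also necessary.*

For binary $Y_1$, (C1) says only that $Y_1$ and $X$ are dependent among first-wave nonrespondents. The counterexample of WLL uses no covariate variation and therefore violates it. The next result verifies the other conditions for standard outcome distributions.

**Corollary 1.** *Let $F\in M_{1,2}$ have*
$$f_a(y\mid x)=c_a(y)\exp\{\eta_a(x)y-b_a(x)\},\qquad c_a>0,$$
*where $\nu$ is Lebesgue measure on an interval or counting measure on an infinite set of integers. Suppose that $\eta_a(X)$ and $\eta_a(X)-\eta_{a'}(X)$ have no atoms for all $a\ne a'$. Then Assumption 2 and (C2) hold, and (C3) holds in the Lebesgue case.*

Take, for example, binary $Y_1$, continuous scalar $X$, and a Gaussian linear regression of $Y_2$ on $X$ whose slopes in the two groups are nonzero and different. Then $F$ is identified for every choice of the four functions $\pi_{ra}$, provided only that $q_1$ is not constant. The exponential form is required of the true law alone; competing laws range over all of $M_{1,2}$.

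Assumption 2 cannot be deleted from Theorem 1. Let $X\sim U(0,1)$, $Y_2\mid X,Y_1\sim N(X+Y_1,1)$ and $q_1(x)=\operatorname{expit}(2x)$, so that (C1)–(C3) hold. With $\pi_{00}(y)=\frac12\operatorname{expit}(y-\frac12)$ and $\pi_{01}(y)=\beta\operatorname{expit}(\frac12-y)$,
$$
g(y\mid x)=f_0(y\mid x)\operatorname{expit}(y-\tfrac12)\{\tfrac12-q_1(x)(\tfrac12-\beta e^{-x})\}.
$$
Lowering $\beta$ from $1/4$ to $1/8$ can be offset exactly by lowering $q_1(x)$.

Two common settings fall outside Assumption 2: regressions without interaction, and binary $Y_2$. For these we have explicit sufficient conditions.

**Proposition 1.** *Let $K=2$, let $F\in M_{1,2}$ have positive $f_a$ and satisfy (C2), and put $\Omega=q_1/q_0$. Then $F$ is identified in $M_{1,2}$ in each of the following cases.*

*(a) $f_1/f_0=u(x)w(y)$, the ratio $w\pi_{01}/\pi_{00}$ is not constant, and $1,u,\Omega u,\Omega u^2$ are linearly independent.*

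*(b) $Y_2\in\{0,1\}$, $\pi_{00}f_0(\cdot\mid x)\ne\pi_{01}f_1(\cdot\mid x)$ for almost every $x$, and $1,L_0,L_1,\Omega L_0,\Omega L_1,\Omega L_0L_1$ are linearly independent, where $L_y(x)=f_1(y\mid x)/f_0(y\mid x)$.*

In particular, both $M_{1,2}$ designs simulated in Section 6.3 of WLL are nonparametrically identified (Appendix A.2).

### 3.2 Identification under Model $M_1$

For the rest of Section 3 let $K=2$. Put $\bar f=q_0f_0+q_1f_1$.

**Theorem 2.** *A law $F\in M_1$ is identified in $M_1$ if the following conditions hold.*

*(i) Every $\phi$ bounded below with $E\{\phi(Y_2)\mid X,Y_1\}=0$ has $\phi(Y_2)=0$ almost surely.*

*(ii) $f_0(\cdot\mid x)\ne f_1(\cdot\mid x)$ for almost every $x$.*

*(iii) Every pair $(\delta,\rho)$ with $0<q_1+\delta<1$ and*
$$
\delta(x)\{f_1(y\mid x)-f_0(y\mid x)\}=\rho(y)\bar f(y\mid x)\tag{3}
$$
*has $\rho(Y_2)=0$ almost surely.*

*If $F$ satisfies (2), all three conditions are necessary.*

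Theorem 1 of WLL assumes (ii) and completeness of $Y_2$ given $X$ among second-wave respondents in each $R_1$ stratum. These assumptions imply (i) and (iii), as shown in Appendix A.3. The gain has two sources. Condition (i) uses $Y_1$ as an additional shadow variable, as Zuo et al. (2025) do. For positive densities, (iii) holds as soon as $(f_1-f_0)/\bar f$ is not a function of $x$ times a function of $y$.

The improvement is strict. Let $X$ be binary, $Y_2\in\{0,1\}^2$, and $f_a(y\mid x)=[1+1\{y=(x,a)\}]/5$. This $4\times4$ matrix is invertible, which gives (i) and (ii). For each $y$ the left side of (3) vanishes at some $x$, which gives (iii). The rank condition of WLL would require four covariate values.

### 3.3 Identification under Model $M_2$

**Theorem 3.** *A law $F\in M_2$ is identified in $M_2$ if (C2) holds and $h_0(\cdot\mid x)\ne h_1(\cdot\mid x)$ for almost every $x$. If $F$ satisfies (2), both conditions are necessary.*

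The rank condition in Theorem 2 of WLL is equivalent to $\int h_0\,d\nu\ne\int h_1\,d\nu$ for almost every $x$. It fails, for example, whenever the second response probability is constant. Theorem 3 needs only that the functions differ. The underlying device, using $(R_2,R_2Y_2)$ as a shadow variable for $Y_1$, is due to Zuo et al. (2025).

## 4 Likelihood-Based Selection

Let the two candidates be parametric subfamilies of $M_1$ and $M_2$, with observed log-likelihoods $\ell_j(o;\theta_j)$, $\theta_j\in\Theta_j$, and a common support. Put $\theta=(\theta_1,\theta_2)$ and $m=\ell_1-\ell_2$. For a probability measure $Q$, let $\theta_j(Q)$ maximize $E_Q\ell_j$. At $\theta(Q)$ define
$$
\mu(Q)=E_Qm,\quad\omega^2(Q)=\operatorname{Var}_Qm,\quad A(Q)=E_Q\nabla^2m,\quad B(Q)=E_Q(\nabla m\nabla m^\top).
$$
Let $\lambda_k(Q)$ be the eigenvalues of $-B(Q)A(Q)^{-1}$. Let $c(Q)$ be the $1-\alpha_1$ quantile of $\sum_k\lambda_k^2(Q)\chi^2_{1,k}$, with independent chi-squared variables.

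Algorithm 1 of WLL applies the following rule to the empirical measure $Q=\mathbb P_n$, with $LR=n\mu(Q)$, $T=n\omega^2(Q)$ and $z_*=z_{1-\alpha_2/2}$.

- **Stage 1.** Stop if $T\le c(Q)$. By convention, also stop if $A(Q)$ is singular.
- **Stage 2.** Return $M_1$ if $LR>z_*\sqrt T$, return $M_2$ if $LR<-z_*\sqrt T$, and otherwise report no preference.

We write $\widehat M$ for the result, which has four possible values. To obtain consistent selection of $M_1$, WLL assume that $\mu(P)>0$ and $\omega(P)>0$ at the true observed-data law $P$. Theorem 1 turns these assumptions into conclusions.

**Corollary 2.** *Let $F\in M_{1,2}$ satisfy Assumption 2 and (C1)–(C3). Then $P$ determines which of the four models contain $F$. If the first candidate contains $F$, $F\notin M_2$, and $\theta(P)$ exists, then $\mu(P)>0$ and $\omega(P)>0$.*

We can also estimate in a family that contains both arrows.

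**Assumption 3.** The laws $F_\vartheta\in M_{1,2}$ share one distribution of $X$, and $\vartheta=(\zeta,\gamma_1,\gamma_2)$ ranges over a compact box $\Theta$. The candidates are $\{\gamma_2=0\}$ and $\{\gamma_1=0\}$, which are exactly the members in $M_1$ and $M_2$, respectively. The following hold on a neighbourhood of $\Theta$.

(i) The map $\vartheta\mapsto F_\vartheta$ is injective and $\pi_{ra}<1$. The functions $p_a,q_a,f_a,\pi_{ra}$ are differentiable in $\vartheta$, and $\int f_a\,d\nu$ and $\int h_a\,d\nu$ may be differentiated under the integral. The full-data scores are linearly independent.

(ii) Each $F_\vartheta$ satisfies Assumption 2, (C1) and (C3), and satisfies (C2) for all conditionally integrable $\phi$.

(iii) The observed log-density $\ell(o;\vartheta)$ is three times continuously differentiable. It and these derivatives are bounded by a function $D(o)\ge1$ with $\int D^4\sup_\vartheta e^{\ell}<\infty$.

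Apart from (C1), part (ii) holds in the continuous case of Corollary 1.

**Proposition 2.** *Under Assumption 3, the observed-data Fisher information is nonsingular on $\Theta$. At interior points the maximum likelihood estimator $\hat\vartheta$ is $\sqrt n$-consistent and asymptotically normal.*

Consequently, retaining the arrow governed by $\gamma_j$ when $\|\hat\gamma_j\|>n^{-1/4}$ selects the smallest correct model among all four with probability tending to one.

## 5 Uniform Inference After Model Selection

Let $\hat\tau$ estimate a scalar $\tau(P)$ with standard error $\hat\sigma/\sqrt n$. Let $\hat\psi_1,\dots,\hat\psi_n$ be its standardized estimated influence values, centered to sum to zero. The target may be a model-specific functional, as in WLL, or the true full-data functional.

For $t\in\mathbb R$, let $\mathbb P_{n,t}$ give $O_i$ a mass proportional to $(1+t\hat\psi_i/\sqrt n)_+$. Let $\widehat M(t)$ be the result of the two-stage rule at $Q=\mathbb P_{n,t}$, with maximizers chosen measurably. With $\varphi$ and $\Phi$ the standard normal density and distribution function, define
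$$
U_n(z)=\frac{\int_{-\infty}^01\{\widehat M(t)=\widehat M\}\varphi(z+t)\,dt}{\int_{-\infty}^\infty1\{\widehat M(t)=\widehat M\}\varphi(z+t)\,dt},\qquad
\mathcal C_n=\Big\{\tau:\frac\alpha2\le U_n\Big(\frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma}\Big)\le1-\frac\alpha2\Big\}.
$$
Set $U_n=\Phi$ if the denominator is zero. Since $\varphi(z+t)\propto e^{-zt}\varphi(t)$, the function $U_n$ is nondecreasing and $\mathcal C_n$ is an interval.

The truncated normal pivot comes from Lee et al. (2016) and Andrews et al. (2021, 2024). Rerunning a selection rule on perturbed data is used by Liu et al. (2022), and the drifting sequences in our proof follow Shi (2015). What we add is that this one reweighting tracks both stages in every regime, so no drift parameter has to be estimated.

**Assumption 4.** For a class $\mathcal P$ of observed-data laws and a constant $c_0>0$, the following hold.

(i) Each $\Theta_j$ is compact and convex, and $\ell_j$ is three times continuously differentiable. It and these derivatives are bounded by $D(o)$, where $\sup_PE_PD^4<\infty$.

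(ii) The point $\theta_j(P)$ is at distance at least $c_0$ from the boundary, and $E_P\nabla^2\ell_j\preceq-c_0I$ there. For each $r>0$, the gap $E_P\{\ell_j(\theta_j(P))-\ell_j(\theta_j)\}$ is bounded away from zero over $P\in\mathcal P$ and $\|\theta_j-\theta_j(P)\|\ge r$.

(iii) $c_0E_P\{m(O;\theta(P))-\mu(P)\}^4\le\omega^4(P)$ and $\omega^2(P)+\sum_k\lambda_k^2(P)\ge c_0$.

(iv) There are functions $\psi_P$ with mean zero, variance one and uniformly bounded fourth moments such that, uniformly over $\mathcal P$,
$$
\frac{\sqrt n\{\hat\tau-\tau(P)\}}{\hat\sigma}=\frac1{\sqrt n}\sum_i\psi_P(O_i)+o_P(1),\qquad\frac1n\sum_i\{\hat\psi_i-\psi_P(O_i)\}^2=o_P(1).
$$

Neither $\mu(P)$ nor $\omega(P)$ is bounded away from zero, and both candidates may be misspecified.

**Theorem 4.** *Under Assumption 4, the following hold for each of the four possible results $M$.*

*(a)*
$$\sup_{P\in\mathcal P}\big|P\{\tau(P)\in\mathcal C_n,\ \widehat M=M\}-(1-\alpha)P(\widehat M=M)\big|\to0.$$

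*(b) If $P_n\in\mathcal P$ and $P_n(\widehat M=M)\to1$, the endpoints of $\mathcal C_n$ are $\hat\tau\mp\{z_{1-\alpha/2}+o_p(1)\}\hat\sigma/\sqrt n$.*

By (a), conditional coverage tends to $1-\alpha$ uniformly over laws under which the conditioning event has probability bounded away from zero. Summing over $M$ gives uniform unconditional coverage. Part (b) recovers the Wald interval of WLL under a fixed likelihood advantage. The next result derives Assumption 4 from pointwise conditions and our identification results.

**Proposition 3.** *Let Assumption 3 hold, and let $\Theta_0$ be a compact subset of the interior of $\Theta$. Suppose that for each $\vartheta\in\Theta_0$ both candidates have a unique, interior pseudo-true parameter with nonsingular Hessian. Then $\mathcal P=\{P_\vartheta:\vartheta\in\Theta_0\}$ satisfies Assumption 4(i)–(iii).*

*Let the true functional be $E\tau_\vartheta(X)$. Suppose $\tau_\vartheta(x)$ is twice continuously differentiable in $\vartheta$, and it and these derivatives have an envelope with finite fourth moment. If $\hat\tau=n^{-1}\sum_i\tau_{\hat\vartheta}(X_i)$ has positive asymptotic variance on $\Theta_0$, then Assumption 4(iv) holds with plug-in influence values.*

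The set $\Theta_0$ may contain points of $M_\phi$ and points with both arrows present.

## 6 Discussion

For a broad class of outcome distributions, choosing between $M_1$ and $M_2$ is not a precondition for identification. The covariate exclusion shared by the two models already identifies the model that contains them, so the presence of each arrow can be decided from data.

Some limits remain. Assumption 2 requires an atomless covariate distribution, and outside it our conditions for $M_{1,2}$ are only sufficient. We do not treat a continuous first outcome. Theorem 4 uses stronger smoothness and moment conditions than WLL, and it does not cover sequences along which identification itself becomes weak. Conditional intervals of this type can be long near a selection boundary (Kivaranovic and Leeb, 2021), and we have not studied finite-sample performance.

# Appendix

## A Proofs of the Identification Results

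Let $F,\tilde F\in M_{1,2}$ have the same observed-data law. They then share the law of $X$ and the $p_a$. Put
$$\phi_a=\pi_{1a}/\tilde\pi_{1a}-1>-1,\qquad v_a=(1+\phi_a)\tilde\pi_{0a}>0.$$
Equality of the functions in (1) gives
$$
\tilde f_a=(1+\phi_a)f_a,\qquad E\{\phi_a(Y_2)\mid X,Y_1=a\}=0,\tag{4}
$$
$$
\sum_a\tilde q_av_af_a=\sum_aq_a\pi_{0a}f_a.\tag{5}
$$
Under (C2), (4) forces $\phi_a=0$. In that case $\tilde f_a=f_a$, $\tilde\pi_{1a}=\pi_{1a}$ and $v_a=\tilde\pi_{0a}$.

Conversely, suppose (2) holds, and let the $\phi_a$ be bounded below with the zero conditional means in (4). Multiply them by a small positive constant so that $\phi_a\ge-\epsilon$. Keeping everything else fixed, set
$$
\tilde f_a=(1+\phi_a)f_a,\qquad\tilde\pi_{ra}=\pi_{ra}/(1+\phi_a).\tag{6}
$$
This defines a law in $M_{1,2}$ with the same $h_a$ and $g$. The construction preserves $M_2$, and it preserves $M_1$ when $\phi_a$ does not depend on $a$.

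### A.1 Identification of Model $M_{1,2}$

**Lemma 1.** *Let Assumption 2 hold. Suppose that real measurable functions $s_a(x)$, $d_a(y)$ and $v_a(y)>0$ satisfy*
$$
\sum_aq_a(x)f_a(y\mid x)\{d_a(y)+s_a(x)v_a(y)\}=0
$$
*almost everywhere. Then each $s_a(X)$ is almost surely constant.*

*Proof.* Let $I$ be the set of $a$ for which $s_a$ is not constant, and suppose $I\ne\emptyset$. For $a\notin I$, absorb $s_av_a$ into $d_a$. Put $N=K+|I|$ and take independent copies $X_1,\dots,X_N$ of $X$.

Form the $N\times N$ matrix whose $i$th row has the entries $q_a(X_i)f_a(y\mid X_i)$ for all $a$, followed by $s_a(X_i)q_a(X_i)f_a(y\mid X_i)$ for $a\in I$. Almost surely, for almost every $y$, it annihilates the nonzero vector $((d_a(y))_a,(v_a(y))_{a\in I})$. Its determinant is therefore zero.

Expand the determinant along the groups of columns that share an index $a$. This gives
$$
\sum_\sigma\pm C_\sigma\prod_{i=1}^Nf_{\sigma(i)}(y\mid X_i)=0,\qquad
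C_\sigma=\prod_{i=1}^Nq_{\sigma(i)}(X_i)\prod_{a\in I}\{s_a(X_{j_a})-s_a(X_{i_a})\}.
$$
Here $\sigma$ takes each value $a\in I$ twice, at positions $i_a<j_a$, and each other value once.

Multiply by $\prod_{a\notin I}f_a(y\mid X'_a)$, where the $X'_a$ are further independent copies of $X$. The products become distinct members of the family in Assumption 2. Hence every $C_\sigma$ is zero almost surely.

For fixed $\sigma$, however, the differences in $C_\sigma$ involve disjoint pairs of observations. They are independent, and each is nonzero with positive probability. Since $q_a>0$, this is a contradiction. ∎

*Proof of Theorem 1.*

**Step 1: Sufficiency.** Apply Lemma 1 to (5) with $s_a=\tilde q_a/q_a$ and $d_a=-\pi_{0a}$. The $s_a$ are constant, which is the first assertion.

Both $q$ and $\tilde q$ sum to one, so $\sum_a(s_a-1)q_a=0$, and (C1) gives $\tilde q=q$. This proves (a), because $P(Y_1=a\mid x)=p_a(x)+q_a(x)P(R_1=0\mid x)$. Adding (C2) gives $\tilde f_a=f_a$ and $\tilde\pi_{1a}=\pi_{1a}$, which proves (b). Equation (5) now reads $\sum_aq_af_a(\tilde\pi_{0a}-\pi_{0a})=0$, so (C3) proves (c).

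**Step 2: Necessity of (C1).** Suppose $\sum_ac_aq_a=0$ with $c\ne0$, scaled so that $|c_a|\le\epsilon$. Set $\tilde q_a=(1+c_a)q_a$ and $\tilde\pi_{0a}=\pi_{0a}/(1+c_a)$. This leaves (1) unchanged and alters the law of $(X,Y_1)$.

**Step 3: Necessity of (C2).** If (C2) fails, construction (6) alters the law of $(X,Y_1,Y_2)$.

**Step 4: Necessity of (C3).** Let $V_y=(q_a(X)f_a(y\mid X))_a$. Let $\Pi(y)$ be the orthogonal projection onto the kernel of $E(V_yV_y^\top/\|V_y\|^2)$; it is measurable in $y$. If (C3) fails, some column $c(y)$ of $\Pi(y)$ is nonzero on a set of positive measure. We have $\|c(y)\|\le1$ and $c(y)^\top V_y=0$ almost surely. Therefore
$$\tilde\pi_{0a}(y)=\pi_{0a}(y)+\epsilon\,c_a(y)\min_{a'}\pi_{0a'}(y)$$
lies in $(0,1]$, leaves $g$ unchanged, and alters $F$. ∎

*Proof of Corollary 1.* Each product in Assumption 2 is a positive constant times
$$\prod_ac_a(y)^2\exp\Big\{y\sum_i\eta_{\sigma(i)}(X_i)\Big\}.$$
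For $\sigma\ne\sigma'$, the two coefficients of $y$ differ by a sum of independent variables, at least one of which is atomless. The coefficients are thus almost surely distinct. A nontrivial real combination of distinct exponentials has finitely many real zeros, so Assumption 2 holds.

By the same argument, the $K\times K$ determinant $\det\{q_a(X_i)f_a(y\mid X_i)\}$ almost surely has finitely many zeros in $y$. In the Lebesgue case, Fubini's theorem makes it almost surely nonzero for almost every $y$. This gives (C3).

For (C2) we use the classical argument (cf. Newey and Powell, 2003). Let $\phi$ be conditionally integrable with conditional mean zero. Since $\eta_a(X)$ is atomless, $\int\phi(y)c_a(y)e^{\eta y}d\nu(y)$ converges absolutely and vanishes on an uncountable set of $\eta$. The transform is analytic in the interior of the convex hull of that set, where its zeros have an accumulation point. It therefore vanishes on an interval, and uniqueness of Laplace transforms gives $\phi=0$. ∎

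### A.2 Proof of Proposition 1

By (C2), it suffices to show that $\tilde q=q$ and $v_a=\pi_{0a}$.

(a) Dividing (5) by $f_0$ gives
$$\tilde q_0v_0+(\tilde q_1u)(wv_1)=q_0\pi_{00}+(q_1u)(w\pi_{01}).$$
The functions $\pi_{00}$ and $w\pi_{01}$ are not proportional. Evaluating at two suitable values of $y$ therefore puts $q_0$ and $q_1u$ in the span of $\tilde q_0$ and $\tilde q_1u$. Since $q_0$ and $q_1u$ are linearly independent, the two spans coincide.

Write $\tilde q_0=c_1q_0+c_2q_1u$ and $\tilde q_1u=c_3q_0+c_4q_1u$. Multiplying $\tilde q_0+\tilde q_1=q_0+q_1$ by $u/q_0$ yields
$$c_3+(c_1-1)u+(c_4-1)\Omega u+c_2\Omega u^2=0.$$
Hence $\tilde q=q$. Independence of $q_0$ and $q_1u$ then gives $v_a=\pi_{0a}$.

(b) Put $\delta=\tilde q_1-q_1$ and $d_a=\pi_{0a}-v_a$. Equation (5) becomes
$$\delta\{L_yv_1(y)-v_0(y)\}=q_0\{d_0(y)+\Omega L_yd_1(y)\},\qquad y=0,1.$$
Eliminating $\delta$ gives
$$\{L_0v_1(0)-v_0(0)\}\{d_0(1)+\Omega L_1d_1(1)\}=\{L_1v_1(1)-v_0(1)\}\{d_0(0)+\Omega L_0d_1(0)\}.$$
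The coefficients of $L_0,L_1,\Omega L_0,\Omega L_1$ must vanish, so every $d_a(y)$ is zero. Then $\delta(\pi_{01}f_1-\pi_{00}f_0)=0$, and hence $\delta=0$. ∎

*The designs of WLL.* Their Section 6.3 has $X\sim N(0,1)$, natural parameters $\eta_0=-1+0.8x$ and $\eta_1=0.5+1.3x$, and
$$\Omega=e^{x-0.5}\,\frac{1+e^{0.5x-0.8}}{1+e^{0.5x-0.5}}.$$
Since $\Omega$ is not constant, Theorem 1 and Corollary 1 cover the Gaussian design.

In the binary design, $L_0=(1+e^{\eta_0})/(1+e^{\eta_1})$ and $L_1=e^{1.5+0.5x}L_0$. Condition (C2) holds because each $f_a(1\mid x)$ varies with $x$. The separation condition holds because $L_1/L_0$ is strictly monotone.

A linear relation among the six functions would extend meromorphically to complex $x$. The zeros and poles of $L_0$ and $\Omega$ lie on four different vertical lines. At a pole of $L_0$, only $\Omega L_0L_1$ has a double pole. At a zero of $L_0$, only the constant function is nonzero. These two coefficients therefore vanish. The remaining four functions have different exponential rates as $x\to\infty$, so Proposition 1(b) applies.

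### A.3 Identification of Models $M_1$ and $M_2$

*Proof of Theorem 2.* In $M_1$, neither $\phi_a$ nor $v_a$ depends on $a$. By (4) and (i), $\tilde f_a=f_a$, $\tilde\pi_1=\pi_1$ and $v_a=\tilde\pi_0$. Equation (5) is then (3) with $\delta=\tilde q_1-q_1$ and $\rho=\pi_0/\tilde\pi_0-1$. Condition (iii) gives $\tilde\pi_0=\pi_0$, and (ii) then gives $\delta=0$.

Now assume (2). If (i) fails, use (6). If (ii) fails, replace $q_1$ by $q_1/2$ on the set where $f_0(\cdot\mid x)=f_1(\cdot\mid x)$. If (iii) fails, then $(1+\rho)\bar f$ is a mixture of $f_0$ and $f_1$ with positive weights, so we may take $\rho>-1$. Set $\tilde q_1=q_1+\epsilon\delta$ and $\tilde\pi_0=\pi_0/(1+\epsilon\rho)$. Each construction gives a different law in $M_1$ with the same observed-data law. ∎

*Proof of Theorem 3.* In $M_2$ we have $g=h_0+q_1(h_1-h_0)$, which determines $q_1(x)$ wherever $h_0(\cdot\mid x)\ne h_1(\cdot\mid x)$. Condition (C2) determines the remaining factors through (4). For necessity, use (6) if (C2) fails. If $h_0(\cdot\mid x)=h_1(\cdot\mid x)$ on a set of positive probability, replace $q_1$ by $q_1/2$ on that set. ∎

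*Comparison with WLL.* If $\phi$ is as in Theorem 2(i), then $\phi/\pi_1$ is integrable with mean zero given $(X,R_1=1,R_2=1)$. If $\rho$ solves (3), integration over $y$ shows the same for $\rho/\pi_0$ given $(X,R_1=0,R_2=1)$. The two completeness conditions in their Theorem 1 therefore imply (i) and (iii). Applying the first argument to $\phi/\pi_{1a}$ shows that the completeness condition in their Theorem 2 implies (C2).

## B Proofs for Section 4

*Proof of Corollary 2.* The first claim is Theorem 1(c). For the second, the first candidate reproduces $P$, while Theorem 1(c) shows that no law in $M_2$ does. Thus $\mu(P)$ is a positive Kullback–Leibler divergence. If $\omega(P)=0$, the two fitted densities would be proportional on their common support. They would then be equal, contradicting $\mu(P)>0$. ∎

*Proof of Proposition 2.* Let a dot denote the derivative in a direction along which the observed score is almost surely zero. The densities of the patterns $(R_1,R_2)=(1,1),(1,0),(0,1)$ are
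$$p_ah_a,\qquad p_a\Big(1-\int h_a\,d\nu\Big),\qquad\Big(1-\sum_ap_a\Big)g.$$
All three have zero derivative. Integrating the first and adding the second gives $\dot p_a=0$. Hence $\dot h_a=0$ and $\dot g=0$.

Now $\dot f_a/f_a=-\dot\pi_{1a}/\pi_{1a}$ is a function of $y$ alone with conditional mean zero. Completeness gives $\dot f_a=0$ and $\dot\pi_{1a}=0$. The equation $\dot g=0$ becomes
$$\sum_aq_af_a\{\dot\pi_{0a}+(\dot q_a/q_a)\pi_{0a}\}=0.$$
By Lemma 1, each $\dot q_a/q_a$ is constant. Since $\sum_a\dot q_a=0$, (C1) gives $\dot q_a=0$, and (C3) then gives $\dot\pi_{0a}=0$. The full-data score vanishes, so the direction is zero.

By Theorem 1, the expected log-likelihood has a unique maximizer. Consistency and asymptotic normality follow from the usual Taylor expansion under Assumption 3(iii). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Fix any sequence $P_n\in\mathcal P$. It suffices to show that every subsequence has a further subsequence along which the claims hold. Under $P_n$, write $\mu_n,\omega_n$ for the population values and put
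$$S=\nabla m(O;\theta(P_n)),\qquad e=\{m(O;\theta(P_n))-\mu_n\}/\omega_n,\qquad\xi=(\psi_{P_n},e,S),$$
with $e=0$ if $\omega_n=0$. The vector $\xi$ has mean zero and bounded fourth moments. Pass to a subsequence along which
$$A(P_n)\to A,\quad\operatorname{Var}(\xi)\to\Sigma,\quad\kappa_n=\sqrt n\,\omega_n\to\kappa\in[0,\infty],\quad\frac{n\mu_n}{1+\kappa_n}\to d\in[-\infty,\infty].$$
The matrix $A$ is invertible by Assumption 4(ii). Let $b$ be the first column of $\Sigma$ and $B$ its $S$-block. Lyapunov's theorem gives $G_n=\sqrt n\,\mathbb P_n\xi\Rightarrow G\sim N(0,\Sigma)$.

**Step 1: Expansions for fixed $t$.** Assumption 4(iv) implies $\max_i|\hat\psi_i|=o_p(\sqrt n)$. With probability tending to one, the masses of $\mathbb P_{n,t}$ therefore equal $n^{-1}(1+t\hat\psi_i/\sqrt n)$, and they are uniformly $n^{-1}\{1+o_p(1)\}$. Consequently,
$$G^t:=\sqrt n\,\mathbb P_{n,t}\xi=G_n+\frac tn\sum_i\hat\psi_i\xi(O_i)=G_n+tb+o_p(1).$$

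The weighted covariance of $\xi$ converges to $\Sigma$. The weighted means of $\ell_j$, $\nabla^2m$ and $\nabla m\nabla m^\top$ differ from their expectations by $o_p(1)$ uniformly in $\theta$. This follows from Chebyshev's inequality on a finite net and the Lipschitz bounds in Assumption 4(i). Assumption 4(ii) then gives consistency of $\theta(\mathbb P_{n,t})$. Hence $A(\mathbb P_{n,t})\to A$ and $B(\mathbb P_{n,t})\to B$ in probability.

Taylor expansion of the score equations and of $m$ gives
$$
\begin{aligned}
H&:=\sqrt n\{\theta(\mathbb P_{n,t})-\theta(P_n)\}=-A^{-1}G_S^t+o_p(1),\\
LR(t)&=n\mu_n+\kappa_nG^t_e-\tfrac12(G_S^t)^\top A^{-1}G^t_S+o_p(1),\\
\sqrt{T(t)}&=\operatorname{sd}_{\mathbb P_{n,t}}(\kappa_ne+H^\top S)+o_p(1).
\end{aligned}
$$
For the last line, note that $\sqrt n\{m(O;\theta(\mathbb P_{n,t}))-\mu_n\}$ differs from $\kappa_ne+H^\top S$ by at most a constant times $\|H\|^2D(O)/\sqrt n$.

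**Step 2: The limiting decision.** We construct a map $\mathcal D$ on vectors $w=(w_\psi,w_e,w_S)$ whose discontinuities have probability zero under $G$, and for which
$$
P_n\{\widehat M(t)\ne\mathcal D(G_n+tb)\}\to0\quad\text{for every }t.\tag{7}
$$
Because $b$ lies in the range of $\Sigma$, the laws of $G+tb$ and $G$ are equivalent.

Suppose first that $\kappa=\infty$. Then $\Sigma_{ee}=1$, $T(t)/\kappa_n^2\to_p1$ and $c(\mathbb P_{n,t})=O_p(1)$. Stage 1 is passed with probability tending to one. If $d$ is finite, $LR(t)/\sqrt{T(t)}=d+G^t_e+o_p(1)$; otherwise this ratio diverges to $d$. Let $\mathcal D(w)$ compare $d+w_e$ with $\pm z_*$. Ties have probability zero, so (7) holds.

Suppose next that $\kappa<\infty$. Then $\omega_n\to0$. By Assumption 4(iii), the symmetric matrix $\Lambda=-B^{1/2}A^{-1}B^{1/2}$, which has the same eigenvalues as $-BA^{-1}$, is nonzero. The limiting chi-squared mixture has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $c(\mathbb P_{n,t})\to_pc_*>0$.

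Let $\mathcal D(w)$ apply the two-stage rule, with critical value $c_*$, to
$$
\begin{aligned}
\mathsf L(w)&=(1+\kappa)d+\kappa w_e-\tfrac12w_S^\top A^{-1}w_S,\\
\mathsf T(w)&=\kappa^2\Sigma_{ee}-2\kappa\Sigma_{eS}A^{-1}w_S+w_S^\top A^{-1}BA^{-1}w_S.
\end{aligned}
$$
Its discontinuities lie in $\{\mathsf T=c_*\}\cup\{\mathsf L^2=z_*^2\mathsf T\}$. The second set is empty when $d$ is infinite.

As $w$ runs over the range of $\Sigma$, $w_S$ runs over all vectors $B^{1/2}u$. The quadratic parts of $\mathsf L$ and $\mathsf T$ there are $\frac12u^\top\Lambda u$ and $u^\top\Lambda^2u$, both nonzero. On that range, $\mathsf T-c_*$ therefore has degree two and, for finite $d$, $\mathsf L^2-z_*^2\mathsf T$ has degree four. Their zero sets have probability zero under $G$, and Step 1 gives (7).

**Step 3: Convergence of the pivot.** Fix a result $M$, and let $Z_n=\sqrt n\{\hat\tau-\tau(P_n)\}/\hat\sigma=G_{n,\psi}+o_p(1)$. For $J=(-\infty,0]$ or $J=\mathbb R$, define
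$$N_J(w)=\int_J1\{\mathcal D(w+tb)=M\}\varphi(w_\psi+t)\,dt.$$
The sequence $Z_n$ is tight, and $\sup_{|z|\le C}\varphi(z+t)$ is integrable in $t$ for each $C$. By (7), Fubini's theorem and dominated convergence,
$$\int_J1\{\widehat M(t)=M\}\varphi(Z_n+t)\,dt=N_J(G_n)+o_p(1).$$

By Fubini's theorem again, for almost every value $w$ of $G$, the point $w+tb$ is a continuity point of $\mathcal D$ for almost every $t$. The maps $N_J$ are continuous at such $w$. The two integrals and $1\{\widehat M=M\}$ therefore converge jointly in law to $N_{(-\infty,0]}(G)$, $N_{\mathbb R}(G)$ and $1\{\mathcal D(G)=M\}$.

**Step 4: Coverage.** Put $Z=G_\psi\sim N(0,1)$ and $W=G-bZ$, which is independent of $Z$. Let $E_W=\{z:\mathcal D(W+zb)=M\}$. Then $\mathcal D(G)=M$ exactly when $Z\in E_W$, and
$$N_{(-\infty,0]}(G)=\int_{E_W\cap(-\infty,Z]}\varphi,\qquad N_{\mathbb R}(G)=\int_{E_W}\varphi.$$
On $\{Z\in E_W\}$ the second integral is almost surely positive. Given $W$ and that event, the ratio of the two integrals is uniform on $(0,1)$ by the probability integral transform. Hence
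$$P_n\{\tau(P_n)\in\mathcal C_n,\ \widehat M=M\}\to(1-\alpha)P\{\mathcal D(G)=M\}.$$
Since also $P_n(\widehat M=M)\to P\{\mathcal D(G)=M\}$, part (a) follows.

**Step 5: The Wald limit.** Under the hypothesis of (b), $\mathcal D(G)=M$ almost surely. Equivalence of the shifted laws and (7) give $P_n\{\widehat M(t)=M\}\to1$ for every $t$. Dominated convergence yields $U_n(z)\to_p\Phi(z)$ for every $z$. Since $U_n$ is monotone, its quantiles converge to those of $\Phi$, which proves (b). ∎

### C.2 Proof of Proposition 3

Assumption 3(iii) gives Assumption 4(i). By dominated convergence, it also makes the moments used below jointly continuous in all parameters. A unique maximizer over a compact set is then continuous in $\vartheta$, and compactness of $\Theta_0$ gives Assumption 4(ii).

For Assumption 4(iii), regard the two pseudo-true parameters as points $\vartheta_1,\vartheta_2\in\Theta$. All laws $P_\vartheta$ are mutually equivalent, which has two consequences.

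- If $\ell(O;\vartheta_1)-\ell(O;\vartheta_2)$ is almost surely constant, the two observed-data laws agree. Theorem 1 then gives $\vartheta_1=\vartheta_2$.
- If $v^\top\nabla\ell(O;\vartheta_1)$ is almost surely constant, it is zero, because it has mean zero under $P_{\vartheta_1}$. Proposition 2 then gives $v=0$.

It follows that $\omega\ge c\|\vartheta_1-\vartheta_2\|$ on $\Theta_0$ for some $c>0$. Otherwise there would be a sequence along which the ratio tends to zero while $\vartheta$, $\vartheta_1$, $\vartheta_2$ and the direction of $\vartheta_1-\vartheta_2$ converge. Distinct limits of $\vartheta_1$ and $\vartheta_2$ contradict the first consequence, and equal limits contradict the second. Since $|m|$ is at most a constant times $D\|\vartheta_1-\vartheta_2\|$, the fourth-moment bound follows.

The function $\omega^2+\sum_k\lambda_k^2$ is continuous on $\Theta_0$, so it remains to show that it is positive when $\omega=0$. In that case $\vartheta_1=\vartheta_2$ and $S=J\nabla\ell(O;\vartheta_1)$. Here $Jv=(v^{(1)},-v^{(2)})$, and $v^{(j)}$ lists the coordinates of $v$ that are free in candidate $j$.

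By the second consequence, $\nabla\ell(O;\vartheta_1)$ has nonsingular covariance, so $B$ and $J$ have the same range. Take $v\ne0$ supported on the $\gamma_1$ coordinates. Then $Jv=(v^{(1)},0)$. The first diagonal block of the block-diagonal matrix $A$ is negative definite, so $(Jv)^\top A^{-1}Jv<0$. Thus $B^{1/2}A^{-1}B^{1/2}\ne0$, as required.

Finally, Theorem 1, Proposition 2 and compactness show that the encompassing likelihood itself satisfies Assumption 4(i)–(ii). The unweighted score expansion in Step 1 of Appendix C.1 therefore applies to $\hat\vartheta$ uniformly on $\Theta_0$. A Taylor expansion of $\hat\tau$ gives the influence function
$$\tau_\vartheta(X)-E\tau_\vartheta(X)+\{E\nabla\tau_\vartheta(X)\}^\top\mathcal I(\vartheta)^{-1}\nabla\ell(O;\vartheta),$$
where $\mathcal I$ is the observed-data information. Its variance is continuous and positive, hence bounded away from zero, and its fourth moment is bounded. The derivative envelopes make the centered plug-in version uniformly consistent in empirical mean square. Standardizing gives Assumption 4(iv). ∎
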